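# The Price of Representation Drift in Nonstationary Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonstationary low-rank MDP, the transition kernel and the unknown representation may drift at very different speeds. The guarantees of Cheng, Yang and Liang (2023) add a budget for one to a budget for the other. We ask how the two budgets actually combine. Let $\Delta^P$ and $\Delta^\phi\le\Delta^P$ be the variations of the kernel and of the representation over $K$ rounds, let $A$ be the number of actions, and let $\ell=1+\log|\Phi|$ measure the representation class. For fixed rewards and classes of at least polynomial size, we show that the minimax average dynamic suboptimality gap is

$$
\Big(\frac{\Delta^P+A\sqrt{\Delta^P\Delta^\phi\ell}+A\Delta^\phi\ell}{K}\Big)^{1/3}+\Big(\frac{A^2\Delta^P\ell}{K^2}\Big)^{1/5}+\Big(\frac{A\ell}{K}\Big)^{1/2},
$$

up to factors polynomial in the rank, the horizon and $\log K$. Thus the budgets interact through their geometric mean, and a term of order $K^{-2/5}$ survives even when the representation is constant. Our algorithm is model-free, knows neither budget, and needs no reachability assumption. It also handles adversarial rewards, at the cost of one additive term.

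## 1 Introduction

Reinforcement learning (RL) systems often remain in use while their environment changes. The preferences of a user or the friction of a robot joint may change quickly, while the features needed to describe them change slowly. A learned representation should then remain useful long after the model built on it has become obsolete.

Cheng, Yang and Liang (2023) introduced a setting in which this can be made precise. The kernel of round $k$ factors as $P^k=\langle\phi^k,\mu^k\rangle$, and both factors are unknown. The agent explores for a few episodes per round and is evaluated on a separate target policy. Their algorithm Ada-PORTAL has an average dynamic suboptimality gap whose estimation term scales as $K^{-1/6}(\Delta^{\sqrt P}+\Delta^\phi+1)^{1/6}$, where $\Delta^{\sqrt P}\ge\Delta^P$. This bound does not show what a slowly moving representation is worth.

In this paper we ask: **how does the best achievable gap depend jointly on $\Delta^P$ and $\Delta^\phi$?** One would guess that tracking $\mu$ costs $\Delta^P$, that tracking $\phi$ costs $A\Delta^\phi\ell$, and that these costs add. We show that this guess is false, and we find the correct rate.

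There are two obstacles. (a) A window short enough to track $\mu$ may be too short to try every action or to select a member of $\Phi$. Weak evidence about $\phi$ has to be accumulated over windows with unrelated $\mu$. (b) The representation determines which states are poorly explored, so the agent cannot compute the correct exploration bonus.

Our **main contributions** are as follows.

- We design a parameter-free algorithm, Ada-DUET, that attains the rate in the abstract (Theorem 4.2). It needs no class of state embeddings, and no upper or lower bound on transition densities.
- We prove a matching lower bound for every pair of budgets (Theorem 5.1). It holds at rank two and horizon three, against adaptive exploration, and under all the assumptions of Cheng, Yang and Liang.
- We determine when an unknown, drifting representation costs nothing extra. The threshold is $\Delta^\phi\approx\Delta^P/(A^2\ell)$, which is smaller by a factor $A$ than the additive guess predicts (Corollary 5.2).

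To our knowledge, neither the joint rate nor its two interaction terms were previously known.

## 2 Related Works

**Nonstationary RL.** The cube-root dependence on a variation budget goes back to Besbes, Gur and Zeevi (2014). Zhou et al. (2020) studied drifting linear MDPs, Wei and Luo (2021) gave a black-box reduction, and Feng et al. (2023) treated general function classes. These methods discard old data, so the complexity of the class multiplies the whole variation. Square-root dependence on the path length of a comparator is known for fixed kernels (Zhao, Li and Zhou, 2022). The closest work is Cheng, Yang and Liang (2023), whose protocol, metric and budgets we use.

**Stationary RL under Low-rank MDPs.** Model-based methods begin with Agarwal et al. (2020). Huang and Cheng (2026) obtain near-optimal sample complexity, linear in $A$ and in the logarithm of the model class size. MOFFLE (Modi et al., 2024), BRIEE (Zhang et al., 2022) and VoX (Mhammedi et al., 2023) are model-free. We borrow from them the idea of testing one representation on functions built from another. Our exploration analysis uses the Bellman-rank argument of Jiang et al. (2017).

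**Shared Representations.** Cheng et al. (2022) study simultaneous low-rank tasks with one common representation. Their cost per task remains polynomial in $A$ however many tasks there are. Alquier, Mai and Pontil (2017) and Duong, Wang and Zhang (2024) carry exponential weights over representations from task to task, in online prediction and in linear bandits respectively; see also Duong, Wang and Zhang (2026). Qin et al. (2022) allow the shared subspace of linear bandits to change, assuming task diversity. Products of independent estimates were used to pool small regression tasks by Kong et al. (2020). Our interaction terms are analogous to the product term in singular subspace estimation (Cai and Zhang, 2018).

## 3 Formulation

**Notations.** We write $[K]=\{1,\dots,K\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. Total variation distance takes values in $[0,1]$. The symbols $\tilde O$ and $\lesssim$ hide a fixed polynomial in $d$, $H$ and $\log K$. They hide no dependence on $|\Phi|$.

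### 3.1 Episodic Low-rank MDPs

There are $A\ge2$ actions, a horizon $H$ and a fixed initial state $s_1$. The state space $\mathcal S$ is taken to be countable to avoid measurability issues, and its size never enters. Rewards are nonnegative, with $\sum_h\sup r_h\le1$. We write $P_hg(s,a)=\mathbb E_{s'\sim P_h(\cdot|s,a)}g(s')$.

**Definition 3.1 (Low-rank MDP).** A kernel has rank $d$ if $P_h(s'|s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle$ with factors in $\mathbb R^d$, where $\|\phi_h(s,a)\|\le1$ and $\|\sum_{s'}\mu_h(s')g(s')\|\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

### 3.2 Nonstationary Kernels and Rewards

An arbitrary sequence of rank-$d$ kernels $P^k=\langle\phi^k,\mu^k\rangle$ and rewards $r^k$, $k\in[K]$, is fixed in advance. In round $k$, the agent first commits to a target policy $\pi^k$. It then runs at most $B$ exploration episodes under $P^k$, one after another. Finally it observes the function $r^k$. PORTAL uses $B=H$, and we use $B=3H$.

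### 3.3 Learning Goal and Evaluation Metric

Let $V_k^\pi$ be the value of $\pi$ in round $k$. The goal is to minimize

$$
\mathrm{Gap_{Ave}}(K)=\frac1K\sum_{k=1}^K\Big(\max_\pi V_k^\pi-V_k^{\pi^k}\Big).
$$

## 4 Algorithm and Theoretical Guarantee

### 4.1 Base Algorithm: DUET

The agent is given a finite class $\Phi$ of maps from $\mathcal S\times\mathcal A$ to the unit ball of $\mathbb R^d$.

**Summary of Design Ideas.** DUET draws two members of $\Phi$ at each step. A *design* representation $\omega$ chooses which $d$ actions to try in each state. A *regression* representation $\chi$ generalizes across states. Each is learned in a repeated game against a challenger. Samples are forgotten quickly, but the weights in the games persist. We use two standard tools.

*Barycentric spanners* (Awerbuch and Kleinberg, 2008). For a map $\xi:\mathcal S\times\mathcal A\to\mathbb R^d$ and a state $s$, fix actions $a^\xi_1(s),\dots,a^\xi_d(s)$, with repetitions allowed, and coefficients $c_j^\xi(s,a)\in[-1,1]$ such that $\xi(s,a)=\sum_jc_j^\xi(s,a)\,\xi(s,a_j^\xi(s))$. A basis of maximum volume has this property. Let $q_\xi(\cdot|s)$ be the law of $a_j^\xi(s)$ for uniform $j$, and set

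$$
\mathcal I_\xi f(s,a)=\sum_jc_j^\xi(s,a)f(s,a_j^\xi(s)),\qquad \mathcal R_\xi f=\frac{f-\mathcal I_\xi f}{2d}.
$$

Then $\mathcal R_\xi\xi=0$. Moreover, $\mathcal R_\xi f(s,a)$ is a combination of the values $f(s,\cdot)$ whose coefficients have absolute sum at most one.

*Fixed share* (Herbster and Warmuth, 1998). The algorithm $\mathrm{FS}(c)$ on $N$ experts starts from uniform weights. Given gains $x\in[-1,1]^N$, it updates

$$
w(i)\leftarrow\Big(1-\frac1K\Big)\frac{w(i)e^{cx(i)}}{\sum_jw(j)e^{cx(j)}}+\frac1{KN}.
$$

**Parameters.** DUET takes three powers of two $(\epsilon,\beta,\kappa)$ with $1/K\le\epsilon\le\beta\le1$ and $1\le\kappa\le A$. Let $M$ be the number of such triples. Set

$$
n=\frac{\kappa}{\epsilon\beta},\quad \iota=64\log K,\quad \lambda=\frac\iota n,\quad \rho=5\sqrt{d\iota}\,\beta,\quad \alpha=13d^3\rho,\quad \tau=\frac{\kappa^2}{32dA^2},\quad J=\lceil32Hd\log_2K\rceil .
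$$

Phase $t$ occupies the rounds $I_t=((t-1)Mn,\,tMn]$. It collects data in every $M$-th of these rounds, so in $n$ rounds in total. It produces an exploration policy $\tilde\pi_t$, and $\tilde\pi_t$ is uniform for $t\le0$. We omit $t$ from the notation when it is clear.

**Step 1. Off-Policy Data Collection.** For each $h<H$, independently draw $\omega_h\sim w_h^{\rm d}$ and $\chi_h\sim w_h^{\rm r}$, using the weights of Step 4. Let $\bar q_h=\sum_\omega w^{\rm d}_h(\omega)q_\omega$.

To *roll in* to step $h$, choose a policy uniformly from $\tilde\pi_{t-J},\dots,\tilde\pi_{t-1}$ and a time $m$ uniformly from $[h]$. Follow the policy at steps before $m$, and follow $\bar q$ at steps $m,\dots,h-1$.

In each data round, roll in to each $h<H$ three times independently and record a transition $(s,a,s')$. The first uses $a\sim q_{\omega_h}(\cdot|s)$ and is stored in $D_h^0$. The other two use uniform actions and are stored in $D_h^1$ and $D_h^2$.

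**Step 2. Estimation and Exploration Policy Update.** Fix $h<H$. For a feature map $x$ and a function $g:\mathcal S\to[0,1]$, define

$$
\Lambda_x=\lambda I+\frac1n\sum_{D_h^0}x(s,a)x(s,a)^\top,\qquad \hat\theta_x[g]=\Lambda_x^{-1}\frac1n\sum_{D_h^0}x(s,a)g(s').
$$

Our estimate $\hat f_h[g]$ of $P_hg$ is $\mathcal I_{\omega_h}(\chi_h^\top\hat\theta_{\chi_h}[g])$, clipped to $[0,\sup g]$.

For $\omega,\phi\in\Phi$ and $\xi=\mathcal R_\omega\phi$, define

$$
G_{\omega,\phi}=\lambda I+\frac1n\sum_{s\in D_h^0}\mathbb E_{a\sim q_\xi(\cdot|s)}\big[\xi(s,a)\xi(s,a)^\top\big].
$$

This matrix uses only the states at step $h$ in $D_h^0$.

Each $\phi\in\Phi$ defines an uncertainty function. With $\xi=\mathcal R_{\omega_h}\phi$ and the concatenation $x=(\phi,\chi_h)$, let

$$
u_h^\phi(s)=\min\Big\{1,\ 2\epsilon+4d\rho\sum_j\|\xi(s,a_j^\xi(s))\|_{G_{\omega_h,\phi}^{-1}}+3\rho\sum_j\|x(s,a_j^{\omega_h}(s))\|_{\Lambda_x^{-1}}\Big\}.
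$$

The agent does not know which of these is correct. It explores with the bonus

$$
b_h(s)=\min\Big\{1,\ 4\sqrt H\alpha\sum_j\|\chi_h(s,a_j^{\omega_h}(s))\|_{\Lambda_{\chi_h}^{-1}}\Big\}.
$$

Set $u_H^\phi=W_H=0$ and

$$
W_h(s)=\max_a\min\{1,\ Hb_h(s)+\hat f_h[W_{h+1}](s,a)\}.
$$

The policy $\tilde\pi_t$ chooses a maximizing action.

**Step 3. Target Policy Update.** Phase $t$ launches a *run* of candidate policies $\hat\pi^k$ for $k\in I_{t+1}\cup\dots\cup I_{t+J}$, with the convention $r^k=0$ for $k>K$. After $r^k$ is revealed, the run computes

$$
\hat Q_H^k=r_H^k,\qquad \hat Q_h^k=r_h^k+\hat f_h[\hat V^k_{h+1}],\qquad \hat V_h^k(s)=\langle\hat\pi_h^k(\cdot|s),\hat Q_h^k(s,\cdot)\rangle .
$$

These functions take values in $[0,1]$. At each $(h,s)$, the distribution $\hat\pi^k_h(\cdot|s)$ follows $\mathrm{FS}(\epsilon)$ with gains $\hat Q_h^k(s,\cdot)$.

**Step 4. Representation Update.** At step $h$, form the lists of functions

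$$
\mathcal G_{\rm exp}=(W_{h+1}),\qquad \mathcal G_{\rm val}=(\hat V_{h+1}^k)_k,\qquad \mathcal G_{\phi'}=(u_{h+1}^{\phi'})\quad(\phi'\in\Phi).
$$

A *challenge* is a pair $y=(\phi,i)$, where $\phi\in\Phi$ and $i$ is the index of a list.

The *regression score* $X^{\rm r}(\chi,y)$ equals $1$ if some $g\in\mathcal G_i$ satisfies

$$
\big\|\hat\theta_{(\phi,\chi)}[g]-(0,\hat\theta_\chi[g])\big\|_{\Lambda_{(\phi,\chi)}}>2\rho,
$$

and equals $0$ otherwise.

For the *design score* of $\omega$, let $\xi=\mathcal R_\omega\phi$ and $\mathbf 1_a(s,a')=\mathbf 1\{a'=a\}$. For $m=1,2$, put

$$
\hat z^m[g]=G_{\omega,\phi}^{-1/2}\,\frac1n\sum_{(s,a,s')\in D_h^m}A\,g(s')\ \mathbb E_{a'\sim q_\xi(\cdot|s)}\big[\xi(s,a')\,\mathcal R_\omega\mathbf 1_a(s,a')\big].
$$

Let $\hat z^m$ be the concatenation of these vectors over $g\in\mathcal G_i$, divided by $\sqrt{|\mathcal G_i|}$. Writing $\operatorname{proj}$ for projection onto the unit ball, set

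$$
X^{\rm d}(\omega,y)=\big\langle\operatorname{proj}(\sqrt\tau\,\hat z^1/\beta),\ \operatorname{proj}(\sqrt\tau\,\hat z^2/\beta)\big\rangle .
$$

Each of the two score matrices drives a game. The row player has weights $w$ on $\Phi$, and the column player has weights $v$ on challenges. Both use $\mathrm{FS}(1/4)$, with gains $-\sum_yv(y)X(\cdot,y)$ and $\sum_xw(x)X(x,\cdot)$ respectively. The row weights are the $w_h^{\rm d}$ and $w_h^{\rm r}$ of Step 1.

The scores of phase $t$ become available at the end of $I_{t+J}$. We therefore keep separate games for each residue of $t$ modulo $J+1$.

### 4.2 Parameter-free Algorithm: Ada-DUET

Ada-DUET runs all $M$ copies of DUET, which take turns collecting data. In each round, each copy offers the policies of its last $J$ runs, with uniform policies in place of missing runs. This gives $MJ$ *slots*.

One further episode per round executes a uniformly chosen slot. That slot gains the return of the episode, and all other slots gain zero. The agent runs $\mathrm{FS}(c)$ on the slots for every power of two $c\in[1/K,1]$, and combines these learners using $\mathrm{FS}(K^{-1/2})$. It draws $\pi^k$ from the resulting distribution on slots. In total it uses $3(H-1)+1\le3H$ episodes per round.

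### 4.3 Technical Assumption

**Assumption 4.1 (Realizability).** We have $\phi_h^k\in\Phi$ for all $k$ and $h$.

**Variation Budgets.** With sums over $k<K$ and $h\le H$, and suprema over states and actions, let

$$
\Delta^P=\sum_{k,h}\sup\|P_h^{k+1}-P_h^k\|_{TV},\qquad \Delta^\phi=\sum_{k,h}\sup\|\phi_h^{k+1}-\phi_h^k\|,\qquad \Delta^r=\sum_{k,h}\sup|r_h^{k+1}-r_h^k|.
$$

The *path length* of a sequence of policies is $\sum_{k,h}\sup_s\|\pi_h^{k+1}(\cdot|s)-\pi_h^k(\cdot|s)\|_{TV}$. Let $\Delta^\pi$ be the path length of a sequence of optimal policies.

### 4.4 Theoretical Guarantee

Recall that $\ell=1+\log|\Phi|$. For $0\le\Gamma\le D$, define

$$
\mathcal E(K,D,\Gamma)=\Big(\frac{D+A\sqrt{D\Gamma\ell}+A\Gamma\ell}{K}\Big)^{1/3}+\Big(\frac{A^2D\ell}{K^2}\Big)^{1/5}+\Big(\frac{A\ell}{K}\Big)^{1/2}.
$$

**Theorem 4.2.** *Under Assumption 4.1, Ada-DUET satisfies*

$$
\mathbb E\,\mathrm{Gap_{Ave}}(K)\le\tilde O\Big(\underbrace{\mathcal E\big(K,\Delta^P,\min\{\Delta^\phi,\Delta^P\}\big)}_{(I)}+\underbrace{\min\big\{(\Delta^\pi/K)^{1/2},\ (\Delta^r/K)^{1/3}\big\}}_{(II)}\Big).
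$$

Part $(I)$ is the cost of the unknown dynamics. It is never more than a constant times $(A\ell\Delta^P/K)^{1/3}+(A\ell/K)^{1/2}$. Part $(II)$ is the cost of changing rewards, and it vanishes when the reward is fixed. The proof is in Appendix A.

## 5 Matching Lower Bound

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds. Let $A\ge2$, $B,K\ge1$, $N\ge(4A^2(B+1)K)^2$ and $0\le\Gamma\le D$. There are a class $\Phi$ of size $N$, a known class of three state embeddings, and a fixed known reward, with $d=2$ and $H=3$, such that every agent using $B$ episodes per round has*

$$
\mathbb E\,\mathrm{Gap_{Ave}}(K)\ge c\min\{1,\mathcal E(BK,D,\Gamma)\}
$$

*on some realizable sequence with $\Delta^P\le D$ and $\Delta^\phi\le\Gamma$. All transition densities with respect to the uniform distribution lie in $[1/2,3/2]$.*

The proof is in Appendix B. The next statement follows from the two theorems by comparing the terms of $\mathcal E$.

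**Corollary 5.2.** *Consider fixed rewards, $B=3H$, and class sizes as in Theorem 5.1. Up to the factors hidden in $\tilde O$, the worst-case minimax gap is $\min\{1,\mathcal E(K,D,\Gamma)\}$. Moreover, $\mathcal E(K,D,\Gamma)$ has the order $(D/K)^{1/3}$ of the known-representation problem if and only if*

$$
\Gamma=O\Big(\frac{D}{A^2\ell}\Big)\qquad\text{and}\qquad KD^2=\Omega\big((A^2\ell)^3\big).
$$

The additive guess would give $A$ in place of $A^2$ in both conditions. For example, at $\Gamma=D/(A\ell)$ the interaction term $A\sqrt{D\Gamma\ell}$ exceeds both $D$ and $A\Gamma\ell$ by a factor $\sqrt A$.

**Where the interaction comes from.** Informally, at accuracy $\epsilon$ there are $L\approx D/\epsilon$ successive kernels and $S\approx1+\Gamma/\epsilon$ successive representations. Suppose each kernel lasts for $\kappa/\epsilon^2$ episodes, with $1\le\kappa\le A$. An action that has not been identified is observed with signal-to-noise ratio $\kappa/A$ per kernel. The sign of its effect changes with $\mu$, so each kernel reveals only about $(\kappa/A)^2$ nats about $\phi$. Identification therefore requires $L(\kappa/A)^2\ge S\ell$, that is, $K\epsilon^2\ge A\sqrt{LS\ell}$.

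## 6 Conclusion

We determined how kernel drift and representation drift jointly limit learning in low-rank MDPs. The result is statistical: Ada-DUET enumerates $\Phi$, and its guarantee holds in expectation for a sequence fixed in advance. We have not optimized the dependence on $d$ and $H$, and we do not claim that part $(II)$ is tight. Whether the same rate can be attained with an optimization oracle, or when exploration episodes are charged, is left open.

## References

- Agarwal, Kakade, Krishnamurthy and Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Alquier, Mai and Pontil (2017). Regret bounds for lifelong learning. *AISTATS*.
- Awerbuch and Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Besbes, Gur and Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.
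- Cai, Yang, Jin and Wang (2020). Provably efficient exploration in policy optimization. *ICML*.
- Cai and Zhang (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.*
- Cesa-Bianchi, Gaillard, Lugosi and Stoltz (2012). Mirror descent meets fixed share (and feels no regret). *NeurIPS*.
- Cheng, Feng, Yang, Zhang and Liang (2022). Provable benefit of multitask representation learning in reinforcement learning. *NeurIPS*.
- Cheng, Yang and Liang (2023). Provably efficient algorithm for nonstationary low-rank MDPs. arXiv:2308.05471.
- Duong, Wang and Zhang (2024). Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. *NeurIPS*.
- Duong, Wang and Zhang (2026). Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637.
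- Feng, Yin, Huang, Wang, Yang and Liang (2023). Non-stationary reinforcement learning under general function approximation. *ICML*.
- Freund and Schapire (1999). Adaptive game playing using multiplicative weights. *Games Econ. Behav.*
- Herbster and Warmuth (1998). Tracking the best expert. *Machine Learning*.
- Huang and Cheng (2026). Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.
- Jiang, Krishnamurthy, Agarwal, Langford and Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Kong, Somani, Song, Kakade and Oh (2020). Meta-learning for mixed linear regression. *ICML*.
- Mhammedi, Block, Foster and Rakhlin (2023). Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997.
- Modi, Chen, Krishnamurthy, Jiang and Agarwal (2024). Model-free representation learning and exploration in low-rank MDPs. *JMLR*.
- Qin, Menara, Oymak, Ching and Pasqualetti (2022). Non-stationary representation learning in sequential linear bandits. *IEEE Open J. Control Syst.*
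- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wei and Luo (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.
- Zhang, Song, Uehara, Wang, Agarwal and Sun (2022). Efficient reinforcement learning in block MDPs: A model-free representation learning approach. *ICML*.
- Zhao, Li and Zhou (2022). Dynamic regret of online Markov decision processes. arXiv:2208.12483.
- Zhou, Chen, Varshney and Jagmohan (2020). Nonstationary reinforcement learning with linear function approximation. arXiv:2010.04244.

---

# Supplementary Materials

## A Proof of Theorem 4.2

**Organization of the Proof.** Section A.1 selects the copies of DUET to be analyzed. Section A.2 shows that their sampled representations rarely fail the challenges posed by the true one. Section A.3 turns passed challenges into pointwise error bounds and an exploration guarantee. Section A.4 bounds the gap of the candidate policies, and Section A.5 combines the scales $\beta$. The general tools are proved in Appendix C.

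### A.1 Choice of Parameters and Comparators

Let $\epsilon_0=(I)+(II)$, so that $\epsilon_0\ge K^{-1/2}$. If $\epsilon_0>1$ or $\max\{d,H\}>K$, the theorem follows from $\mathrm{Gap_{Ave}}\le1$. Otherwise $2\le A\le K$ and $M\lesssim1$. Let $\epsilon$ be the smallest power of two that is at least $\epsilon_0$. Put

$$
\Gamma=\min\{\Delta^\phi,\Delta^P\},\qquad L=\Delta^P/\epsilon,\qquad S=1+\Gamma/\epsilon .
$$

The definition of $\mathcal E$ gives

$$
L\le K\epsilon^2,\qquad AS\ell\le2K\epsilon^2,\qquad A\sqrt{LS\ell}\le2K\epsilon^2 .
$$

Let $\kappa$ be the largest power of two not exceeding $\min\{A,K\epsilon^2/L\}$. Then $\kappa K\epsilon^2\ge A^2S\ell/8$.

We analyze only the copies with this $\epsilon$ and $\kappa$. Fix $\beta$ until Section A.5, and let $T=\lfloor K/(Mn)\rfloor$ be the number of complete phases. With $N_0=K\epsilon^2/\kappa$, we have

$$
1\le N_0,\qquad L\le N_0,\qquad S\ell/\tau\lesssim N_0,\qquad T\epsilon/\beta\le N_0. \tag{1}
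$$

The *drift* of an interval is the part of $\Delta^P$ accumulated inside it. If the drift is at most $\epsilon$, the trajectory laws of any policy in any two rounds of the interval are within $\epsilon$ in total variation. Any budget $\Delta$ can be cut greedily into at most $1+\Delta/\epsilon$ intervals, each with variation at most $\epsilon$.

**Comparator policies.** There is a sequence of $2\epsilon$-optimal policies $\pi^{\circ,k}$ with path length at most $2HK\epsilon^2$. If $\Delta^\pi\le K\epsilon^2$, take the optimal policies. Otherwise $\Delta^r\le K\epsilon^3$. In that case, cut the budget $\Delta^P+\Delta^r$ at level $\epsilon$, and on each interval use a policy that is optimal in its first round.

**Anchor representations.** If $\Gamma=\Delta^\phi$, cut $\Delta^\phi$ at level $\epsilon/\sqrt d$. Otherwise cut $\Delta^P$ at level $\epsilon$. This gives at most $\sqrt d\,S$ intervals. Following Cheng, Yang and Liang, call the representation $\bar\phi$ in the first round of an interval its *anchor*. For every round $k$ of the interval and every $g:\mathcal S\to[0,1]$,

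$$
\|P_h^kg-\bar\phi_h^\top\theta\|_\infty\le\epsilon\quad\text{for some }\theta\text{ with }\|\theta\|\le\sqrt d. \tag{2}
$$

To obtain $\theta$, integrate $g$ against $\mu_h^k$ in the first case, and against the embedding of the interval's first round in the second.

In phase $t$, we write $\bar\phi$ for the anchor of the first round of $I_t$, and $\theta_g$ for the vector given by (2) in that round. Thus

$$
\|P_hg-\bar\phi_h^\top\theta_g\|_\infty\le2\epsilon \tag{3}
$$

whenever $P_h$ is uniformly within total variation $\epsilon$ of that round's kernel. We call a kernel with this property at every step *close* to the phase.

### A.2 Representation Learning Bound

Let $\mathbb E_t$ and $\mathbb P_t$ condition on the history of the copy before phase $t$. Under this conditioning, the tuples $(\omega_h,\chi_h,D_h^0,D_h^1,D_h^2)$ are independent across $h$. This holds because roll-ins use $\bar q$ and not the sampled representations.

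The lists at step $h$ depend only on the tuples at later steps and on the fixed rewards. This includes $\mathcal G_{\rm val}$, since $\hat\pi_{h+1}^k$ is computed from earlier values of $\hat Q_{h+1}$. We may therefore condition on the lists when analyzing step $h$.

Let $\nu_h^k$ be the roll-in law of $s_h$ in round $k$, and let $\bar\nu_h$ be its average over the data rounds. For $\xi=\mathcal R_\omega\phi$, write $\bar{\mathbb E}$ for the average over a uniform data round $k$, a state $s\sim\nu_h^k$ and an action $a\sim q_\xi(\cdot|s)$. Put

$$
\bar G=\lambda I+\bar{\mathbb E}[\xi\xi^\top],\qquad z[g]=G_{\omega,\phi}^{-1/2}\,\bar{\mathbb E}\big[\xi\cdot\mathcal R_\omega P_h^kg\big].
$$

For $y=(\phi,i)$, let $z(\omega,y)$ be the concatenation of the $z[g]$ over $g\in\mathcal G_i$, divided by $\sqrt{|\mathcal G_i|}$.

The three *relevant challenges* at step $h$ are $(\bar\phi_h,\mathrm{exp})$, $(\bar\phi_h,\mathrm{val})$ and $(\bar\phi_h,\bar\phi_{h+1})$. We call the functions in their lists *relevant*. A phase is **good** if its drift is at most $\epsilon$ and the following hold at every $h<H$, with $x=(\bar\phi_h,\chi_h)$:

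- **(G1)** Each of $G_{\omega_h,\bar\phi_h}$ and $\Lambda_x$ lies between half and twice its conditional expectation given $(\omega_h,\chi_h)$.
- **(G2)** $\|\hat\theta_x[g]-(\theta_g,0)\|_{\Lambda_x}\le\rho$ for every relevant $g$.
- **(G3)** $X^{\rm r}(\chi_h,y)=0$ for every relevant $y$.
- **(G4)** $\|z(\omega_h,y)\|\le\beta$ for every relevant $y$.

**Lemma A.1.** *The expected number of phases $t\le T$ that are not good is $\lesssim N_0$.*

*Proof.* At most $L$ phases have drift above $\epsilon$. In every other phase, (3) and Lemma C.4 show that (G1) or (G2) fails with probability $\lesssim K^{-4}$.

Fix $h$ and one of the three sequences $y_t$ of relevant challenges. Both $y_t$ and the sequence of anchors are deterministic, with $\lesssim S$ constant pieces. We apply Lemma C.2 to each of the $J+1$ residue classes, using the anchors as row comparators. The logarithm of the number of challenges is $O(\ell)$.

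*Regression game.* Consider a phase with drift at most $\epsilon$, the row $\chi=\bar\phi_h$, and any fixed challenge $(\phi,i)$. By Lemma C.4, except with probability $\lesssim K^{-4}$, every $g\in\mathcal G_i$ satisfies

$$
\|\hat\theta_{(\phi,\chi)}[g]-(0,\theta_g)\|_{\Lambda_{(\phi,\chi)}}\le\rho,\qquad \|\hat\theta_\chi[g]-\theta_g\|_{\Lambda_\chi}\le\rho .
$$

The score is then zero, since $\Lambda_\chi$ is the lower diagonal block of $\Lambda_{(\phi,\chi)}$.

The scores lie in $\{0,1\}$, so Lemma C.2 applies with $e_0=0$. Also, $\chi_h$ is independent of the score matrix under $\mathbb P_t$. Hence

$$
\mathbb E\sum_tX^{\rm r}(\chi_h,y_t)\lesssim L+S\ell\lesssim N_0 .
$$

*Design game.* Fix $\omega$ and $y=(\phi,i)$, and write $G=G_{\omega,\phi}$. Condition on $G$ and on the lists. Then $\hat z^1$ and $\hat z^2$ are independent and identically distributed. Their mean is $z(\omega,y)$, because $\mathbb E[A\,g(s')\mathbf 1_a(s,\cdot)\mid s]=P_h^kg(s,\cdot)$ for uniform $a$.

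The coefficient bound on $\mathcal R_\omega$ gives $\mathbb E_a[(A\,\mathcal R_\omega\mathbf 1_a(s,a'))^2]\le A$. Suppose that $G\succeq\bar G/2$, which fails with probability $\lesssim K^{-4}$. By Jensen's inequality and independence across rounds,

$$
\mathbb E\|\hat z^1-z(\omega,y)\|^2\le\frac An\,\bar{\mathbb E}\|\xi\|^2_{G^{-1}}\le\frac{2dA}n .
$$

So Lemma C.3 applies to the vectors $\sqrt\tau\hat z^m/\beta$, with

$$
v_0=\frac{2dA\tau}{n\beta^2}=\frac{\kappa\epsilon}{16A\beta}\le\frac1{16},\qquad v_0^2=\frac d8\,\tau\Big(\frac\epsilon\beta\Big)^2 .
$$

Removing the conditioning, we obtain a deterministic $e_0\lesssim\tau(\epsilon/\beta)^2+K^{-4}$ such that

$$
\mathbb E_t[X^{\rm d}(\omega,y)^2]\le2\,\mathbb E_tX^{\rm d}(\omega,y)+e_0,\qquad \mathbb E_tX^{\rm d}(\omega,y)\ge\frac\tau4\,\mathbb P_t\big(\|z(\omega,y)\|>\beta\big)-e_0. \tag{4}
$$

Now take $\omega=\bar\phi_h$, in a phase contained in one anchor interval. By (2) and $\mathcal R_\omega\omega=0$, we have $\|\mathcal R_\omega P_h^kg\|_\infty\le\epsilon$ in every round of the phase, *whatever its drift*. By (8) in Appendix C, $\|z(\omega,y)\|^2\le2\epsilon^2$ whenever $G\succeq\bar G/2$. Lemma C.3 then gives, for every $y$,

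$$
\mathbb E_tX^{\rm d}(\bar\phi_h,y)\lesssim\tau(\epsilon/\beta)^2+K^{-4}.
$$

The other phases number $\lesssim S$, and their scores are at most one.

Under $\mathbb P_t$, the sampled $\omega_h$ is independent of the lists and of the states at step $h$ in $D_h^0$. It is therefore independent of the array $z(\cdot,\cdot)$. Lemma C.2 and (4) give

$$
\mathbb E\,\#\{t:\|z(\omega_h,y_t)\|>\beta\}\lesssim T(\epsilon/\beta)^2+\frac{S\ell+TK^{-4}}\tau\lesssim N_0,
$$

where the last step uses (1). Summing over $h$ and the three challenges completes the proof. ∎

### A.3 Estimation Error and Exploration Bounds

Write $u_h=u_h^{\bar\phi_h}$. For a relevant $g$ at step $h$, let $\gamma[g]=\max\{1,\|z[g]\|/\beta\}$, where $z[g]$ is taken at $(\omega_h,\bar\phi_h)$. In a good phase, (G4) shows that $\gamma=1$ on the two singleton lists, and that $\gamma$ has average at most $2$ on $\mathcal G_{\rm val}$.

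**Lemma A.2.** *In a good phase, $\mathbb E_{\bar\nu_h}u_h^2\le\alpha^2$. Moreover, for every close kernel $P$, every relevant $g$, and all $(s,a)$,*

$$
|P_hg(s,a)-\hat f_h[g](s,a)|\le\gamma[g]\,u_h(s).
$$

*Proof.* Drop the index $h$, and write $\xi=\mathcal R_\omega\bar\phi$, $x=(\bar\phi,\chi)$ and $G=G_{\omega,\bar\phi}$. By (G1) and Cauchy–Schwarz, the two sums in the definition of $u$ have second moments at most $2d^3$ and $4d^3$ under $\bar\nu$. Hence

$$
\|u\|_{L^2(\bar\nu)}\le2\epsilon+4\sqrt2\,d^{5/2}\rho+6d^{3/2}\rho\le\alpha .
$$

By (3), $\mathcal R_\omega P^kg=\xi^\top\theta_g+e^k$ with $|e^k|\le2\epsilon$ in every data round. Therefore

$$
\bar G\theta_g=G^{1/2}z[g]-\bar{\mathbb E}[\xi e^k]+\lambda\theta_g .
$$

Take $\bar G^{-1}$-norms, and use (G1), (8) and $1/n\le\beta^2$. This gives

$$
\|\theta_g\|_{\bar G}\le\sqrt2\,\|z[g]\|+2\epsilon+\sqrt{\lambda d}\le\gamma[g]\rho .
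$$

Thus $\|\theta_g\|_G\le2\gamma[g]\rho$. By (G2) and (G3), we also have $\|(\theta_g,-\hat\theta_\chi[g])\|_{\Lambda_x}\le3\rho$.

Now decompose

$$
Pg-\mathcal I_\omega(\chi^\top\hat\theta_\chi[g])=(Pg-\bar\phi^\top\theta_g)+2d\,\xi^\top\theta_g+\mathcal I_\omega\big(x^\top(\theta_g,-\hat\theta_\chi[g])\big).
$$

Expand $\xi(s,a)$ in its spanner and apply Cauchy–Schwarz. The three terms are bounded by $\gamma[g]$ times the three terms in the definition of $u$. Clipping cannot increase the error, and it makes the error at most one. ∎

Call a phase **lucky** if, for every $h\le H-2$,

$$
\frac1n\sum_{D_h^0}u_{h+1}(s')^2\le16H\,\mathbb E_{\bar\nu_{h+1}}u_{h+1}^2 .
$$

**Lemma A.3.** *Each phase $t$ is lucky with $\mathbb P_t$-probability at least $7/8$. If phase $t$ is good and lucky, then for every close kernel $P$, every policy $\pi$ and every $h_0<H$,*

$$
\mathbb E_P^\pi u_{h_0}(s_{h_0})\lesssim\sum_{h<H}\mathbb E_P^{\tilde\pi_t}u_h(s_h).
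$$

*Proof.* Averaged over $\omega_h$, the action in $D_h^0$ has law $\bar q_h$. So $s'$ is distributed as a roll-in to step $h+1$ conditioned on $m\le h$. Its law in round $k$ is thus at most $2\nu_{h+1}^k$. It is also independent of $u_{h+1}$. Markov's inequality and a union bound over $h$ prove the first claim.

In a good and lucky phase, (8) and Lemma A.2 give $\|\hat\theta_{\chi_h}[u_{h+1}]\|_{\Lambda_{\chi_h}}\le4\sqrt H\alpha$. Hence $\hat f_h[u_{h+1}]\le b_h$. Lemma A.2 now yields

$$
P_hu_{h+1}(s,a)\le b_h(s)+u_h(s),\qquad \big|P_hW_{h+1}-\hat f_h[W_{h+1}]\big|(s,a)\le u_h(s). \tag{5}
$$

Let $U_h(s)=\mathbb E_P^\pi[u_{h_0}(s_{h_0})\mid s_h=s]$. We claim that $U_h\le W_h+(H-h)u_h$ for $h\le h_0$. This is clear for $h=h_0$. If it holds at $h+1$, then (5) gives

$$
U_h(s)\le\max_a\hat f_h[W_{h+1}](s,a)+Hb_h(s)+(H-h)u_h(s).
$$

Together with $U_h\le1$, this proves the claim at $h$.

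Unrolling the definition of $W$ along $\tilde\pi_t$ and using (5), we get

$$
W_1(s_1)\le\sum_{h<H}\mathbb E_P^{\tilde\pi_t}[Hb_h(s_h)+u_h(s_h)].
$$

Finally, let $x=(\bar\phi_h,\chi_h)$. Since $\Lambda_{\chi_h}$ is a principal block of $\Lambda_x$, we have $\|\chi_h\|_{\Lambda_{\chi_h}^{-1}}\le\|x\|_{\Lambda_x^{-1}}$ pointwise. Hence $b_h\le18\sqrt Hd^3u_h$. Substituting these bounds into $U_1(s_1)\le W_1(s_1)+Hu_1(s_1)$ completes the proof. ∎

### A.4 Performance Difference Bound

Call phase $t$ **served** if all of the following hold:

- $J<t\le T$;
- the window $I_{t-J}\cup\dots\cup I_t$ has drift at most $\epsilon$;
- phases $t-J,\dots,t-1$ are all good, and more than half of them are lucky.

**Lemma A.4.** *The expected number of unserved phases is $\lesssim N_0$. If phase $t$ is served, then one of the $J$ runs active during $I_t$ satisfies*

$$
\sum_{k\in I_t}\big(V_k^{\pi^{\circ,k}}-V_k^{\hat\pi^k}\big)\lesssim\frac{\kappa+\operatorname{path}(I_t)}\epsilon, \tag{6}
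$$

*where $\operatorname{path}(I_t)$ is the path length of $\pi^\circ$ inside $I_t$.*

*Proof.* At most $J+1$ phases violate $J<t\le T$. At most $(J+1)L$ windows have drift above $\epsilon$. Each phase that is not good affects at most $J$ windows. By Lemma A.3, the probability that at least half of $J$ consecutive phases are unlucky is at most $2^J8^{-J/2}\le1/K$. Lemma A.1 now gives the first claim.

**Step 1: some phase in the window covers every policy.** Suppose phase $t$ is served, and let $P$ be the first kernel of its window. Every kernel in the window is close to every phase in the window. Write $u_{j,h}$ for the function $u_h$ of phase $j$.

For $t-J\le i<j<t$, a roll-in of phase $j$ follows $\tilde\pi_i$ all the way with probability at least $1/(HJ)$. Hence Lemma A.2 gives

$$
\mathbb E_P^{\tilde\pi_i}u_{j,h}(s_h)\le HJ\alpha+\epsilon\le2HJ\alpha .
$$

Fix $2\le h<H$. By the factorization of $P_{h-1}$, we can write $\mathbb E_P^{\tilde\pi_i}u_{j,h}(s_h)=\langle p_i,\vartheta_j\rangle$ for all $i$ and $j$, with $\|p_i\|\le1$ and $\|\vartheta_j\|\le\sqrt d$. Put

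$$
\Sigma_j=\frac{\alpha^2}dI+\sum_{i=t-J}^{j-1}p_ip_i^\top .
$$

Then $\|\vartheta_j\|_{\Sigma_j}^2\le5H^2J^3\alpha^2$.

Whenever $\|p_j\|_{\Sigma_j^{-1}}>1$, we have $\det\Sigma_{j+1}>2\det\Sigma_j$. The number of such $j$ is therefore at most $d\log_2(1+J/\alpha^2)\le11d\log_2K$, where we used $J\le33K^3$ and $\alpha\ge1/K$. Over all $h$, fewer than $J/2$ phases are excluded in this way.

So some lucky phase $j$ has $\mathbb E_P^{\tilde\pi_j}u_{j,h}(s_h)\le\|\vartheta_j\|_{\Sigma_j}\lesssim\beta$ for all $2\le h<H$. Also $u_{j,1}(s_1)\le\alpha$ by Lemma A.2. Lemma A.3 and the drift bound give

$$
\sup_\pi\mathbb E_{P^k}^\pi u_{j,h}(s_h)\lesssim\beta\qquad(k\in I_t,\ h<H). \tag{7}
$$

**Step 2: the run launched by phase $j$ satisfies (6).** Let $e_h^k=r_h^k+P_h^k\hat V_{h+1}^k-\hat Q_h^k$ for $h<H$, and let $e_H^k=0$. Let $o_h^k$ be the law of $(s_h,a_h)$ under $(P^k,\pi^{\circ,k})$. Telescoping gives the decomposition of Cai et al. (2020):

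$$
V_k^{\pi^{\circ,k}}-V_k^{\hat\pi^k}=\sum_h\big(\mathbb E_{P^k}^{\pi^{\circ,k}}-\mathbb E_{P^k}^{\hat\pi^k}\big)e_h^k+\sum_h\sum_{s,a}o_h^k(s,a)\big(\hat Q_h^k(s,a)-\hat V_h^k(s)\big).
$$

By Lemma A.2, $|e_h^k|\le\gamma[\hat V_{h+1}^k]\,u_{j,h}$. These factors $\gamma$ sum to at most $2JMn$ over the run. By (7), the first term therefore sums to $\lesssim n\beta=\kappa/\epsilon$ over $I_t$.

For the second term we use the weighted form of fixed share (Cesa-Bianchi et al., 2012), which can be derived as follows. Fix $(h,s,a)$ and put $\zeta_k=\hat Q_h^k(s,a)-\hat V_h^k(s)-\epsilon$. By Lemma C.1, the sum of $\zeta_k$ over any subinterval of $I_t$ is at most $C/\epsilon$, where $C=\log(KA)+2$.

Write $o^k=o_h^k(s,a)$, and let $k_0$ be the first round of $I_t$. Splitting each level set of $k\mapsto o^k$ into intervals gives

$$
\sum_{k\in I_t}o^k\zeta_k=\int_0^\infty\sum_{k\in I_t:\,o^k>y}\zeta_k\,dy\le\frac C\epsilon\Big(o^{k_0}+\sum_{k\in I_t\setminus\{k_0\}}(o^k-o^{k-1})_+\Big).
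$$

Now sum over $(s,a)$. By a step-by-step coupling, $\sum_k\|o_h^k-o_h^{k-1}\|_{TV}\le\epsilon+\operatorname{path}(I_t)$. So the second term sums to at most

$$
H\epsilon Mn+\frac{HC}\epsilon\big(2+\operatorname{path}(I_t)\big).
$$

Since $\epsilon n\le\kappa/\epsilon$, this proves (6). ∎

### A.5 Proof of Theorem 4.2

We partition $[K]$ as follows. Start with the phases of the copy $\beta=\epsilon$. Doubling $\beta$ halves the length of a phase. Replace each unserved phase with $\beta<1$ by the at most two phases of scale $2\beta$ that it contains, and repeat until no replacement is possible.

There are at most $1+N_0$ initial intervals, and each replacement adds at most one. There are $O(\log K)$ scales. By Lemma A.4, the final number $Z$ of intervals satisfies $\mathbb EZ\lesssim N_0$.

On a served interval, choose the slot given by Lemma A.4. An unserved interval of the partition has $\beta=1$, so its length is at most $M\kappa/\epsilon$ and any slot satisfies (6). Let $\bar\pi^k$ be the policy in the chosen slot in round $k$. Summing (6) and using the properties of $\pi^\circ$,

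$$
\mathbb E\sum_k\big(\max_\pi V_k^\pi-V_k^{\bar\pi^k}\big)\lesssim K\epsilon+\frac{\kappa N_0+K\epsilon^2}\epsilon\lesssim K\epsilon .
$$

It remains to compare $\pi^k$ with $\bar\pi^k$. The copies do not use the evaluation episodes, so we may condition on their entire execution. The expected gain of a slot is then its value divided by $MJ$. Apply Lemma C.1 to $\mathrm{FS}(\epsilon)$ on each interval of the partition, and to the combining learner on $[K]$. This gives

$$
\mathbb E\sum_k\big(V_k^{\bar\pi^k}-V_k^{\pi^k}\big)\lesssim K\epsilon+\frac{\mathbb EZ}\epsilon+\sqrt K\lesssim K\epsilon .
$$

Adding the two bounds and using $\epsilon\le2\epsilon_0$ proves the theorem. ∎

## B Proof of Theorem 5.1

### B.1 Construction

Put $K'=BK$ and $\epsilon=c_0\min\{1,\mathcal E(K',D,\Gamma)\}$, where $c_0=1/300$. Let $c_1=50c_0^2=1/1800$.

The states are pairs $(x,y)\in[A]^N\times\{0,1\}$. For $i\in[N]$, define

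$$
\phi_i((x,y),a)=\big(1-\epsilon\mathbf 1\{a=x_i\},\ \epsilon\mathbf 1\{a=x_i\}\big).
$$

For $\sigma\in\{-1,0,1\}$, let $U_\sigma$ be the law under which $x$ is uniform and, independently, $y=1$ with probability $(1+\sigma)/2$. Set $\mu_\sigma=(U_0,U_\sigma)$. These factors satisfy Definition 3.1, and all densities lie in $[1-\epsilon,1+\epsilon]$.

Steps 1 and 3 use $(\phi_1,\mu_0)$, so $s_2$ is uniform. Step 2 uses $(\phi_i,\mu_\sigma)$ with $\sigma=\pm1$. The only reward is the bit $y$ of $s_3$.

Let $p_i(\pi)$ be the probability that $\pi$ plays $x_i$ at step 2. The value of $\pi$ is $(1+\sigma\epsilon p_i(\pi))/2$. Its gap is $\epsilon(1-p_i(\pi))/2$ if $\sigma=1$, and $\epsilon p_i(\pi)/2$ if $\sigma=-1$.

Set

$$
L=1+\lfloor D/\epsilon\rfloor,\qquad S=1+\lfloor\Gamma/(2\epsilon)\rfloor,\qquad m=\lfloor L/S\rfloor,\qquad n=\lceil K/(Sm)\rceil .
$$

Cut time into *blocks* of $n$ rounds, and group the blocks into *segments* of $m$ blocks. The last block and the last segment may be shorter. Draw an independent uniform index $i$ for each segment, and an independent uniform sign $\sigma$ for each block.

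Every resulting sequence has $\Delta^P\le(L-1)\epsilon\le D$ and $\Delta^\phi\le(S-1)\sqrt2\,\epsilon\le\Gamma$. Since $Sm\ge L/2$, we also have $n-1\le2K/L$. It suffices to show that the expected gap in every round is at least $\epsilon/32$.

### B.2 Short Blocks: The Sign Cannot Be Learned

Suppose that $B(n-1)\epsilon^2\le1/8$. Reveal $i$ and all earlier signs to the agent. A target policy is chosen after at most $B(n-1)$ episodes of its block. Each episode contributes at most $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2$ to the KL divergence between the two signs. By Pinsker's inequality, the two laws are within $1/2$ in total variation. The expected gap is therefore at least $(\epsilon/4)(1-1/2)=\epsilon/8$.

### B.3 Long Blocks: The Representation Cannot Be Learned

Now suppose that $B(n-1)\epsilon^2>1/8$. Then $n\ge2$ and $L<16K'\epsilon^2$. Moreover,

$$
\eta:=\frac{Bn\epsilon^2}A\le\frac{4K'\epsilon^2}{AL}.
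$$

Splitting the cube root bounds $\mathcal E$ by a sum of five monomials. One of them is at least $\epsilon/(5c_0)$. Using $L\ge D/\epsilon$ and $S\ge\max\{1,\Gamma/(2\epsilon)\}$, each of the five cases gives

$$
K'\epsilon^2\le c_1\max\{L,\ A\sqrt{LS\ell},\ AS\ell\}.
$$

Since $L<16K'\epsilon^2$, the maximum is not $L$. Hence

$$
m\eta\min\{1,\eta\}\le\min\Big\{\frac{4K'\epsilon^2}{AS},\ \frac{16(K'\epsilon^2)^2}{A^2LS}\Big\}\le4c_1\ell .
$$

**Step 1: each policy finds few indices.** Say that $\pi$ *finds* $i$ if $p_i(\pi)>3/(2A)$. Under the uniform law on state-action pairs, the functions $\mathbf 1\{a=x_i\}-1/A$ are orthogonal and have squared norm at most $1/A$. The function $A\pi_2(a|s)$ has squared norm at most $A$, and its inner products with them are $p_i(\pi)-1/A$. Bessel's inequality gives $\sum_i(p_i(\pi)-1/A)^2\le1$. So each policy finds at most $4A^2$ indices.

Fix a segment and condition on the history before it. Let $F_i$ be the event that some exploration or target policy in the segment finds $i$. Consider three laws for the transcript of the segment:

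- $\mathbb P_i$ is the true law given the index $i$.
- $\mathbb P_i'$ is the same, except that an episode whose policy finds $i$ is run with $\sigma=0$.
- $\mathbb Q$ runs every episode with $\sigma=0$.

The first two processes agree until $i$ is first found, so $\mathbb P_i(F_i)=\mathbb P_i'(F_i)$. Since $\mathbb Q$ does not depend on $i$,

$$
\frac1N\sum_i\mathbb Q(F_i)\le\frac{4A^2(B+1)K}N\le N^{-1/2}.
$$

**Step 2: each block carries little information.** Work under $\mathbb P_i'$. Call an episode *active* if its policy does not find $i$ and it plays $x_i$ at step 2. Given the past, this event is independent of the block's sign and has probability at most $3/(2A)$.

Let $\bar\sigma$ be the posterior mean of the sign before an episode. In an active episode, the bit of $s_3$ has conditional mean $(1+\epsilon\bar\sigma)/2$. Its KL divergence from a fair bit is at most $\epsilon^2\bar\sigma^2$. Everything else has the same conditional law as under $\mathbb Q$.

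The mutual information between the sign and the past is at most the average KL divergence from the process in which that sign is replaced by zero. By the chain rule, this is at most $Bn\cdot\frac3{2A}\cdot\epsilon^2=3\eta/2$. Pinsker's inequality then gives $\mathbb E\bar\sigma^2\le\min\{1,3\eta\}$.

Applying the chain rule to the whole segment,

$$
D_{KL}(\mathbb P_i'\,\|\,\mathbb Q)\le m\cdot\frac{3\eta}2\min\{1,3\eta\}\le18c_1\ell .
$$

**Step 3: conclusion.** The binary KL divergence satisfies $\mathrm{kl}(p\|q)\ge p\log(1/q)-\log2$. Apply data processing to the joint law of the index and the transcript. Using $N\ge2^{10}$ and $\ell\le2\log N$, we get

$$
\frac1N\sum_i\mathbb P_i(F_i)\le\frac{18c_1\ell+\log2}{\frac12\log N}\le72c_1+\frac15\le\frac14 .
$$

So in each round, with probability at least $1/2-1/4$, the sign is $+1$ and the target policy does not find $i$. Its gap is then at least $(\epsilon/2)(1-3/4)=\epsilon/8$. The expected gap is thus at least $\epsilon/32$, as required. ∎

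## C Auxiliary Lemmas

For a random vector $x$, a random scalar $y$ and a positive definite $\Lambda\succeq\mathbb E[xx^\top]$, Cauchy–Schwarz gives

$$
\|\mathbb E[xy]\|_{\Lambda^{-1}}\le(\mathbb Ey^2)^{1/2}. \tag{8}
$$

**Lemma C.1 (Fixed Share).** *Let $c\le1$ and $K\ge2$. For every expert $i$ and every interval $I$ of at most $K$ steps, $\mathrm{FS}(c)$ on $N$ experts satisfies*

$$
\sum_{t\in I}\big(x_t(i)-\langle w_t,x_t\rangle\big)\le c\sum_{t\in I}\langle w_t,x_t^2\rangle+\frac{\log(KN)+2}c .
$$

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$
\log w_{t+1}(i)-\log w_t(i)\ge cx_t(i)-c\langle w_t,x_t\rangle-c^2\langle w_t,x_t^2\rangle-2/K .
$$

Sum over $I$ and use $1/(KN)\le w_t(i)\le1$. ∎

The next lemma is a second-order version of the usual analysis of no-regret play in zero-sum games (Freund and Schapire, 1999).

**Lemma C.2 (Repeated Game).** *Play the game of Step 4 for $T\le K$ steps with scores $X_t(x,y)\in[-1,1]$ and at most $N$ strategies per player. Let $m_t=\mathbb E_tX_t$, extended bilinearly, and assume that $\mathbb E_tX_t^2\le2m_t+e_0$ entrywise. Let $x_t$ and $y_t$ be deterministic sequences with at most $S'$ constant pieces each, and put $R=S'(\log(KN)+2)$. Then*

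$$
\mathbb E\sum_tm_t(w_t,y_t)\le3\,\mathbb E\sum_t\max_ym_t(x_t,y)+Te_0+16R .
$$

*Proof.* Let $\bar m=\mathbb E\sum_tm_t(w_t,v_t)$. Apply Lemma C.1 to each player on each piece, and bound the squared gains by Jensen's inequality. This shows that both

$$
\mathbb E\sum_tm_t(w_t,y_t)-\bar m\qquad\text{and}\qquad\bar m-\mathbb E\sum_tm_t(x_t,v_t)
$$

are at most $\bar m/2+Te_0/4+4R$. The second bound gives $\bar m\le2\,\mathbb E\sum_tm_t(x_t,v_t)+Te_0/2+8R$. Substitute this into the first. ∎

**Lemma C.3 (Clipped Product).** *Let $Z,Z'$ be independent and identically distributed vectors with mean $z$ and $\mathbb E\|Z-z\|^2\le v_0\le1/16$. Let $X=\langle\operatorname{proj}Z,\operatorname{proj}Z'\rangle$. Then*

$$
\tfrac14\min\{\|z\|^2,1\}-v_0^2\le\mathbb EX\le4\|z\|^2+v_0^2,\qquad \mathbb EX^2\le2\,\mathbb EX+2v_0^2 .
$$

*Proof.* Put $Y=\operatorname{proj}Z$, so that $\mathbb EX=\|\mathbb EY\|^2\in[0,1]$. We have $\|Y-Z\|=(\|Z\|-1)_+\le\|Z\|^2/4$. If $\|z\|\le1$, this gives

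$$
\tfrac34\|z\|-\tfrac14v_0\le\|\mathbb EY\|\le\tfrac54\|z\|+\tfrac14v_0 .
$$

The bounds on $\mathbb EX$ follow, using $(a-b)_+^2\ge a^2/2-b^2$ for $a,b\ge0$.

Projection is a contraction, so $\mathbb E\|Y-\operatorname{proj}z\|^2\le v_0$. If $\|z\|>1$, this gives $3/4\le\|\mathbb EY\|\le1$, and the bounds on $\mathbb EX$ again follow.

In either case $\mathbb E\|Y\|^2\le\mathbb EX+v_0$. Hence $\mathbb EX^2\le(\mathbb E\|Y\|^2)^2\le2\,\mathbb EX+2v_0^2$. ∎

**Lemma C.4 (Concentration).** *Use the parameters of Section 4.1, in dimension at most $2d$.*

*(a) Let $Y_1,\dots,Y_n$ be independent positive semidefinite matrices of norm at most $2$, and let $\Lambda=\lambda I+\frac1n\sum_iY_i$. Then $\frac12\mathbb E\Lambda\preceq\Lambda\preceq2\,\mathbb E\Lambda$ with probability at least $1-4dK^{-4}$.*

*(b) Fix vectors $x_1,\dots,x_n$. Let $y_i\in[0,1]$ be independent, with $|\mathbb Ey_i-x_i^\top\theta|\le2\epsilon$ and $\|\theta\|\le\sqrt d$. Then the ridge estimate of Step 2 satisfies $\|\hat\theta-\theta\|_{\Lambda_x}\le\rho$ with probability at least $1-4dK^{-128}$.*

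*Proof.* (a) We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $p\times p$ matrices of norm at most $R$, and suppose the sum has mean $I$. Its least eigenvalue is below $1/2$ with probability at most $pe^{-1/(8R)}$, and its largest eigenvalue is above $2$ with probability at most $p(e/4)^{1/R}$.

Conjugate $\Lambda$ by $(\mathbb E\Lambda)^{-1/2}$, and split $\lambda I$ into small deterministic summands. The bound then applies with $R=2/(n\lambda)=2/\iota$.

(b) Write

$$
\Lambda_x(\hat\theta-\theta)=-\lambda\theta+\frac1n\sum_ix_i(\mathbb Ey_i-x_i^\top\theta)+\frac1n\sum_ix_i(y_i-\mathbb Ey_i).
$$

In the $\Lambda_x^{-1}$-norm, the first term is at most $\sqrt{\lambda d}$, and the second is at most $2\epsilon$ by (8).

After multiplication by $\Lambda_x^{-1/2}$, each coordinate of the third term has coefficients whose squares sum to at most $1/n$. By Hoeffding's inequality, it exceeds $\sqrt{\iota/n}$ in absolute value with probability at most $2e^{-2\iota}$. Outside these events, and since $1/n\le\beta^2$, the total is at most $(3+\sqrt2)\sqrt{d\iota}\,\beta\le\rho$. ∎
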